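# How Much Does Pooling Counties Help When Reporting Is Unreliable? Minimax Rates for the Local-Area Transmission Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early in an outbreak, the drivers of transmission are estimated by pooling short and poorly reported case series from many counties. We ask how accurate such estimates can be when the reported fraction of cases varies arbitrarily within a bounded factor. For the time-since-infection regression model of Shi, Morris, Rubin and Huang, with $n$ counties, $N$ days and large counts, we determine the minimax rate. For covariates that fluctuate independently from day to day, it is $(nN)^{-1/4}$ while $n\le N$. Further counties help only logarithmically, and the error never falls below order $1/N$. For covariates fixed within each county, the usual rate $(nN)^{-1/2}$ survives until $n=N$ and then stops improving. With a one-step generation interval and Gaussian errors, we also find the exact asymptotic power of the best test, whose weights are the slopes of a taut string.

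## 1. Introduction

In the first months of an epidemic, decision makers need to know how transmission responds to behavior, weather and policy. No single location has a long enough record to tell them, so analysts borrow strength across locations. During the same months, the fraction of infections that is reported changes with test supply and public attention. It may respond to the very factors under study.

Shi et al. (2022) proposed a model for this situation. They combined a time-since-infection (TSI) model with a regression for the reproduction number $R_{it}$, and fitted it to 808 US counties over windows of about four months. Having no local data on reporting, they added an error term to $\log R_{it}$ to absorb inaccuracies in the counts. Their approach raises a question: if reporting is left unmodeled, how much information about the regression coefficients remains, and how far can more counties make up for fewer days?

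Reporting errors do not behave like regression errors. For illustration, take large counts and a one-day generation interval, and let $u_t$ be the log reported fraction. The reported counts then satisfy
$$\log (Y_t/Y_{t-1})\approx\beta_0+\beta Z_t+\epsilon_t+u_t-u_{t-1}.$$
If $Z_t$ is serially independent and $u_t=bZ_t$, a day-by-day regression converges to $\beta+b$. On the other hand, reporting errors telescope over time, whereas effects on transmission accumulate. Some information should therefore survive.

Existing methods rely on further data or structure. A constant reported fraction cancels from the TSI model (Cori et al., 2013). Quick, Dey and Lin (2021) use testing and serological data, and Goldwasser, Tibshirani and Bilinski (2026) treat ascertainment rates as known. Hettinger, Rubin and Huang (2023) model day-of-week patterns, and their simulations show large biases when a misspecified pattern is correlated with transmission. Manski and Molinari (2021) and Callaway and Li (2020) bound infection rates and policy effects under weak assumptions on testing. To our knowledge, the attainable accuracy for transmission coefficients under arbitrary bounded misreporting has not been determined.

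We determine it jointly in $n$ and $N$, with any number of generation-interval lags and with autoregression in $\log R_{it}$. The answer has a simple heuristic. Over a block of $L$ days, a change $h$ in $\beta$ alters the log growth by about $h\sqrt L$. This signal competes with a reporting error of order one and, after averaging over $nN/L$ blocks, with noise of order $L/\sqrt{nN}$. The best block length is thus $\sqrt{nN}$, which gives $h\asymp(nN)^{-1/4}$. Once $n>N$, such blocks no longer fit in the study window, and further gains come only from rare counties with unusual covariate histories.

Several ingredients are borrowed. Long differences as a remedy for measurement error go back to Griliches and Hausman (1986). A fourth-root rate arises from a similar balance in volatility estimation with independent noise (Gloter and Jacod, 2001). Our exact result combines the convex testing approach of Donoho (1994) and Armstrong and Kolesár (2018) with the taut string theorems of Lifshits and Setterqvist (2015) and Lifshits and Podchishchailov (2024). The main new steps concern the nonlinear renewal equation. They are a stability inequality for reweighted growth rates, and a reporting rule that makes one epidemic imitate another.

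## 2. Method

This section describes the model, an estimator and two tests.

### 2.1. A local-area model with unreliable reporting

Consider counties $i=1,\dots,n$ and days $t=1,\dots,N$, with fixed initial counts $I_{i0}\ge1$. Given all covariates, all errors and the earlier counts, let
$$I_{it}\sim\text{Poisson}(R_{it}\Lambda_{it}),\qquad \Lambda_{it}=\sum_{s=1}^t\omega_sI_{i,t-s},\tag{2.1}$$
$$\log R_{it}=\sum_{m=1}^{q-1}\theta_m\log R_{i,t-m}+w_{it},\qquad w_{it}=\gamma^T\tilde Z_{it}+\epsilon_{it}.\tag{2.2}$$
Here $\tilde Z_{it}=(1,Z_{it}^T)^T$ with $Z_{it}\in\mathbb R^p$. The parameter $\gamma=(\beta_0,\beta^T)^T$ lies in a compact set $\Gamma$ with nonempty interior. The weights $\omega_s$ sum to one and are positive exactly for $1\le s\le\eta$. We take $\theta_m\ge0$, $\sum_m\theta_m<1$, and $\log R_{it}=0$ for $t\le0$.

The errors are i.i.d. with density $f$, independently of the covariates. Each $Z_{it}$ is distributed as a bounded vector $Z$ with nonsingular covariance. We regard $\omega$, $\theta$, $f$ and the law of $Z$ as known.

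We observe the covariates and reported counts $Y_{it}$, about which we assume only that
$$\rho_ie^{-\delta}I_{it}\le Y_{it}\le\rho_ie^{\delta}I_{it},\qquad 0\le t\le N.\tag{2.3}$$
The county levels $\rho_i>0$ are unknown and $\delta>0$ is fixed. Within these limits, reporting may depend on the covariates and on the epidemic. Write $\mathcal P(\gamma)$ for the set of all joint laws satisfying (2.1)–(2.3).

The mean of $I_{it}$ given the covariates and errors has the form
$$m_{it}=I_{i0}\exp F_t(w_{i1},\dots,w_{it})$$
for a known function $F_t$. Let $\mathcal G(\kappa)$ be the event that $|\log(I_{it}/m_{it})|\le\kappa$ for all $i,t$, and put
$$\zeta=\sup_{\gamma\in\Gamma}\mathbb P_\gamma\{\mathcal G(\delta/4)^c\}.$$
Our results are informative when counts are large enough to make $\zeta$ small. For example, if $w_{it}$ is bounded below by a positive constant, Lemma A.1 gives $\zeta\le Cn\exp(-c\min_iI_{i0})$.

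### 2.2. Estimation

Choose $p+1$ affinely independent points in the support of $Z$, and small balls $A_1,\dots,A_{p+1}$ around them. Then there is $c_0>0$ such that every $\Delta\in\mathbb R^{p+1}$ has an index $j$ and a sign for which
$$\pm\Delta^T\tilde z\ge c_0|\Delta|\quad\text{for all }z\in A_j.\tag{2.4}$$
The estimator compares growth in typical periods with growth in periods that are rich in runs of $A_j$. It uses a fixed integer $K$ and does not require $\delta$.

---

**Algorithm 1: Matching reweighted growth rates.**

1. Put $L=K\lfloor\min(N,\sqrt{nN})/K\rfloor$. Divide the county series into $B=n\lfloor N/L\rfloor$ blocks of $L$ days, and each block into cells of $K$ days. If block $b$ covers days $t+1,\dots,t+L$ in county $i$, let $G_b=\log(Y_{i,t+L}/Y_{it})$.

2. Put $k=1+\log\max(1,n/N)$, $P_j=\mathbb P(Z\in A_j)^K$, $C_*=11\max_jP_j^{-4}$ and $s=\min\{1,\sqrt{k/(C_*L)}\}$. Let $V_{0b}=1$, and for $j\ge1$ let
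$$V_{jb}=\prod_{\text{cells of }b}\Big(1-s+\frac{s}{P_j}\,\mathbf 1\{\text{all covariates in the cell lie in }A_j\}\Big).$$

3. Compute $\hat\mu_j=\sum_bV_{jb}G_b/\sum_bV_{jb}$. Its model counterpart is $\mu_j(\gamma)=\mathbb E_\gamma[V_{jb}F_L(w_b)]$, where $w_b$ lists the $w_{it}$ in block $b$.

4. Return $\hat\gamma\in\arg\min_{\gamma\in\Gamma}\max_{0\le j\le p+1}|\hat\mu_j-\mu_j(\gamma)|$. If any quantity is undefined, return an arbitrary point.

---

### 2.3. Uncertainty quantification

To test $\beta=0$, we reject when $\max_j|\hat\mu_j-\hat\mu_0|$ exceeds a constant $C'$. This statistic does not involve $\omega$, $\theta$ or $f$. They determine only how large $K$ and $C'$ must be.

A sharper procedure is available when $\eta=p=q=1$ and $\epsilon_{it}\sim\mathcal N(0,\sigma^2)$. Write $\nabla v_{it}=v_{it}-v_{i,t-1}$, and use the Euclidean inner product on $n\times N$ arrays. For the covariate array $\mathbf Z$, define
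$$\mathcal E(d)=\min\big\{\|\mathbf Z-b_0-\nabla v\|^2:\ b_0\in\mathbb R,\ \|v\|_\infty\le d\big\}.\tag{2.5}$$
To test $\beta\le\beta_*$ against $\beta\ge\beta_*+h$, let $g$ be the minimizing residual for $d=2\delta/h$. In each county, $g$ is the slope of a string pulled taut in a tube around the cumulated, centered covariate. Let $\mathcal B=\max_{\|v\|_\infty\le\delta}\langle g,\nabla v\rangle$ be the worst reporting bias. We reject when
$$\langle g,\nabla\log Y-\beta_*\mathbf Z\rangle>\mathcal B+z_{1-\alpha}\sigma\|g\|,\tag{2.6}$$
where $z_{1-\alpha}$ is the standard normal quantile.

## 3. Properties of the Estimators and Tests

We now show that no other procedure improves on these in the worst case. The proofs are in the Supplementary Materials.

### 3.1. Minimax rates

**Condition 1.** The density $f$ is absolutely continuous and compactly supported, with finite Fisher information $\mathcal J=\int (f')^2/f$.

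Define
$$r_{n,N}=\begin{cases}(nN)^{-1/4},& n\le N,\\[2pt] \{N\log(en/N)\}^{-1/2},& N<n\le Ne^{N-1},\\[2pt] N^{-1},& n>Ne^{N-1}.\end{cases}$$

**Theorem 3.1 (Daily covariates).** *Assume Condition 1, and let the $Z_{it}$ be i.i.d. over counties and days. Fix a sufficiently large $K$ and any $\varepsilon>0$. There are positive constants $c,C,C',N_0$ such that the following hold for all $n\ge1$, all $N\ge N_0$ and all initial counts.*

*(a) The estimator of Algorithm 1 satisfies*
$$\sup_{\gamma\in\Gamma}\ \sup_{\mathbb P\in\mathcal P(\gamma)}\mathbb P(|\hat\gamma-\gamma|>Cr_{n,N})\le\varepsilon+\zeta.$$

*(b) Every estimator $\tilde\beta$ satisfies*
$$\sup_{\gamma\in\Gamma}\ \sup_{\mathbb P\in\mathcal P(\gamma)}\mathbb P(|\tilde\beta-\beta|\ge cr_{n,N})\ge\tfrac12-\varepsilon-\zeta.$$

*(c) For $\beta=0$ against $|\beta|\ge Cr_{n,N}$, the first test of Section 2.3 has both error probabilities at most $\varepsilon+\zeta$.*

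The lower bound holds near every interior point of $\Gamma$, and for every fixed $\delta>0$, however small. The reporting rules in its proof give integer counts, never over-report, and use no information from the future.

**Theorem 3.2 (County-level covariates).** *Assume Condition 1, and let $Z_{it}=Z_i$ be i.i.d. over counties. For all $N\ge1$ and all $n$ above a constant, parts (a) and (b) of Theorem 3.1 hold with the estimator of Section B.3 and with $r_{n,N}$ replaced by*
$$\max\{(nN)^{-1/2},\,N^{-1}\}.$$

Thus pooling changes character at $n\asymp N$ for both kinds of covariate. If the $R_{it}$ were observed, both kinds of effect could be estimated at rate $(nN)^{-1/2}$.

### 3.2. The exact cost of unreliable reporting

**Theorem 3.3 (Optimal power).** *Let $\eta=p=q=1$ and $\epsilon_{it}\sim\mathcal N(0,\sigma^2)$, and let the $Z_{it}$ be i.i.d. with variance $\tau^2$. Let $(\beta_0,\beta_*)$ be interior to $\Gamma$. Suppose that $N\to\infty$, that $n=o(N)$, and that $\sup_\gamma\mathbb P_\gamma\{\mathcal G(\kappa)^c\}\to0$ for every $\kappa>0$. Put $h=\lambda(nN)^{-1/4}$ with $\lambda>0$ fixed.*

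*Among tests of $\beta\le\beta_*$ with worst-case asymptotic level $\alpha$, the largest worst-case asymptotic power against $\beta\ge\beta_*+h$ is*
$$\Phi\Big(\frac{\pi\,\tau^2\lambda^2}{4\sqrt6\,\delta\sigma}-z_{1-\alpha}\Big).$$
*It is attained by the test (2.6).*

The smallest detectable effect is therefore proportional to $\sqrt{\delta\sigma}$, the geometric mean of the reporting error and the transmission noise.

## 4. Implications for COVID-19 Data

The first-wave analysis of Shi et al. (2022) has $n=808$ and $N=122$, so counties outnumber days. Going from 122 to 808 counties divides $r_{n,N}$ by 1.7, whereas it divides $(nN)^{-1/2}$ by 2.6. Halving $r_{n,N}$ from there would take about 4.7 million counties. For a fixed characteristic such as population density, the rate in Theorem 3.2 has already reached its floor.

These figures compare rates and ignore constants. We have not reanalyzed the data, and they do not show that any published estimate is wrong. The theorems do show that intervals shrinking like $n^{-1/2}$ over a fixed window must rely on assumptions about reporting beyond (2.3).

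## 5. Discussion

Covariate effects on transmission can be estimated from case counts whose reporting varies arbitrarily within fixed limits. For daily covariates the price is the square root of the usual rate. For both kinds of covariate, additional counties cannot replace a longer window.

The results have limitations. The estimators use the generation interval, the autoregressive coefficients and the error law. The lower bounds remain valid when these are unknown, but we have not proved matching bounds for estimation in that case. The constants in Algorithm 1 can be very large, so it mainly establishes what is attainable, while the test (2.6) needs only a quadratic program. Assumption (2.3) also excludes days on which cases occur but none is reported.

Two extensions seem worthwhile. Temperature and mobility are more persistent than the covariates of Theorem 3.1 but are not constant, and their rates remain to be found. Also, the reporting rule behind Theorem 3.1(b) responds to the course of the epidemic. When $\eta>1$, faster rates may be possible if reporting depends on the covariates alone.

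## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Callaway, B. and Li, T. (2020). Evaluating policies early in a pandemic: bounding policy effects with nonrandomly missing data. Preprint.

Cori, A., Ferguson, N. M., Fraser, C. and Cauchemez, S. (2013). A new framework and software to estimate time-varying reproduction numbers during epidemics. *Am. J. Epidemiol.* 178.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Giacomin, G. and Toninelli, F. L. (2006). The localized phase of disordered copolymers with adsorption. *ALEA* 1.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. *ESAIM Probab. Stat.* 5.

Goldwasser, J., Tibshirani, R. J. and Bilinski, A. (2026). Fast, frequentist estimation of epidemic reproduction numbers. arXiv:2607.05887.

Griliches, Z. and Hausman, J. A. (1986). Errors in variables in panel data. *J. Econometrics* 31.

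Hettinger, G., Rubin, D. and Huang, J. (2023). Estimating the instantaneous reproduction number with imperfect data. arXiv:2302.12078.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.

Lifshits, M. and Podchishchailov, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* 125.

Livšic, A. N. (1971). Homology properties of Y-systems. *Math. Notes* 10.

Manski, C. F. and Molinari, F. (2021). Estimating the COVID-19 infection rate: anatomy of an inference problem. *J. Econometrics* 220.

Quick, C., Dey, R. and Lin, X. (2021). Regression models for understanding COVID-19 epidemic dynamics with incomplete data. *J. Amer. Statist. Assoc.* 116.

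Shi, J., Morris, J., Rubin, D. and Huang, J. (2022). Early-phase local-area model for pandemics using limited data: a SARS-CoV-2 application. arXiv:2212.08282.

# Supplementary Materials

Constants, including those in $O(\cdot)$, do not depend on $n$, $N$ or the initial counts. We drop the county index when considering one county.

## A. Two properties of the renewal equation

**Lemma A.1.** *For $0<\kappa\le1$, conditionally on the covariates and errors,*
$$\mathbb P\{\mathcal G(\kappa)^c\}\le2\sum_{i=1}^n\sum_{t=1}^N\exp\{-\kappa^2m_{it}/(80t^4)\}.$$

*Proof.* Put $\xi_t=(I_t-R_t\Lambda_t)/m_t$. Since $m_t=R_t\sum_s\omega_sm_{t-s}$, the ratio $I_t/m_t$ equals $\xi_t$ plus a convex combination of earlier ratios. Hence $|I_t/m_t-1|\le\sum_{u\le t}|\xi_u|$.

As long as $|\xi_u|\le\kappa/(4u^2)$, this sum is at most $\kappa/2$. The log ratio is then at most $\kappa$ in absolute value, and the next Poisson mean is at most $2m_{t+1}$. By Bernstein's inequality, a first violation on day $t$ has probability at most $2\exp\{-m_t(\kappa/4t^2)^2/5\}$. ∎

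When $w_{it}$ is bounded below by a positive constant, $m_{it}\ge cI_{i0}e^{ct}$. This gives the bound on $\zeta$ in Section 2.1.

**Lemma A.2.** *Fix $\bar w<\infty$, and consider sequences with entries in $[-\bar w,\bar w]$. There are $c_1,C_1>0$ such that, for all $s,t$:*

*(i) $c_1\le\partial F_t/\partial w_u\le C_1$ for $1\le u\le t$.*

*(ii) The function $J(w)=F_{s+t}(w)-F_s(w_1,\dots,w_s)-F_t(w_{s+1},\dots,w_{s+t})$ satisfies*
$$|J(w)|\le C_1,\qquad|J(w)-J(w')|\le C_1\|w-w'\|_\infty.$$

*Proof.* Write $x_t=\log R_t=\sum_{l=0}^{t-1}\psi_lw_{t-l}$. The assumptions on $\theta$ give $\psi_0=1$, $\psi_l\ge0$ and geometric decay of $\psi_l$. In particular $|x_t|\le\bar x:=\bar w\sum_l\psi_l$. Iterating the renewal equation gives $F_t(w)=H_t(x)$, where
$$e^{H_t(x)}=\sum_{0=t_0<t_1<\dots<t_l=t}\ \prod_{j=1}^l\omega_{t_j-t_{j-1}}e^{x_{t_j}}.$$
Draw $S=\{t_1,\dots,t_l\}$ with probability proportional to its term. Then
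$$\partial_uH_t=\mathbb P(u\in S),\qquad\partial_u\partial_vH_t=\operatorname{Cov}(\mathbf 1_{u\in S},\mathbf 1_{v\in S}).$$

Adding a point to a set of positive weight multiplies that weight by at least $c_2=e^{-\bar x}\min_{1\le s\le\eta}\omega_s^2$. So, given the status of all other points, $u\in S$ has probability at least $c_1=c_2/(1+c_2)$. Part (i) follows by the chain rule.

To bound the covariances we use a two-copy argument familiar from polymer models (Giacomin and Toninelli, 2006). For an independent copy $S'$ and $u<v$, the covariance equals
$$\tfrac12\mathbb E(\mathbf 1_{u\in S}-\mathbf 1_{u\in S'})(\mathbf 1_{v\in S}-\mathbf 1_{v\in S'}).$$
Suppose that $S$ and $S'$ share a point strictly between $u$ and $v$. Exchanging their parts after the first such point preserves probability and reverses the sign of the integrand. This event therefore contributes zero. Its complement has probability at most $(1-c_1^2)^{v-u-1}$. The Hessian of $H_t$ thus has bounded absolute row sums, and
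$$\max_u|\partial_uH_t(x)-\partial_uH_t(x')|\le C\|x-x'\|_\infty.\tag{A.1}$$

For (ii) we may take $s,t\ge1$. Write $x_{s+j}=\tilde x_j+e_j$, where $\tilde x_j=\sum_{l<j}\psi_lw_{s+j-l}$. The vector $e$ is linear in $w$, and $\|e\|_1\le\|w\|_\infty\sum_ll\psi_l$. The weight of a set containing $s$ factorizes at $s$, so
$$J(w)=-\log\partial_sH_{s+t}(x)+\int_0^1\sum_{j=1}^te_j\,\partial_jH_t(\tilde x+ye)\,dy.$$
All the partial derivatives lie in $[c_1,1]$. Together with (A.1), this shows that both terms are bounded and Lipschitz. ∎

## B. Proofs of the theorems in Section 3.1

All parameters used below lie in a fixed ball. We choose $\bar w$ to cover the corresponding $w_{it}$, with a margin of one.

### B.1. Proof of Theorem 3.1(a) and (c)

The definitions in Algorithm 1 give, for $N\ge K^2$,
$$sL\ge c/r_{n,N},\qquad B\ge Le^{k-1}/2.\tag{B.1}$$

**Step 1: accuracy of $\hat\mu_j$.** Abbreviate $V=V_{jb}$ and $F=F_L(w_b)$. The factors of $V$ are independent, with mean one and fourth moment at most $1+C_*s^2$. Hence $\mathbb EV=1$ and $\mathbb EV^4\le e^k$.

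Lemma A.2(i) and the bounded differences inequality give $\mathbb E(F-\mu_0)^4\le CL^2$. By the Cauchy–Schwarz inequality, $(\mu_j-\mu_0)^2\le CL\,\mathbb EV^2$, and so
$$\mathbb EV^2(F-\mu_j)^2\le CL\{(\mathbb EV^4)^{1/2}+(\mathbb EV^2)^2\}\le CLe^k.$$

The pairs $(V_{jb},w_b)$ are i.i.d. over blocks. By (B.1), the average $B^{-1}\sum_bV_{jb}\{F_L(w_b)-\mu_j\}$ has mean zero and bounded variance. The average $B^{-1}\sum_bV_{jb}$ has mean one and variance $O(1/L)$.

On $\mathcal G(\delta/4)$, (2.3) and Lemma A.2(ii) give $|G_b-F_L(w_b)|\le C_1+5\delta/2$ for every block. The weights are nonnegative, so the same bound holds for their weighted average. For large $N_0$, Chebyshev's inequality now yields
$$\max_j|\hat\mu_j-\mu_j(\gamma)|\le C_\varepsilon\quad\text{with probability at least }1-\varepsilon-\zeta.\tag{B.2}$$

**Step 2: stability.** We show that if $K\ge10C_1\sup|\tilde z|/(c_0c_1)$, with the supremum over the support, then
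$$\max_j|\mu_j(\gamma')-\mu_j(\gamma)|\ge\tfrac14c_0c_1\,sL\,|\gamma'-\gamma|.\tag{B.3}$$
The use of nearly constant runs is suggested by the periodic orbit criterion of Livšic (1971).

Put $\Delta=\gamma'-\gamma$. After exchanging $\gamma$ and $\gamma'$ if necessary, (2.4) holds with the plus sign for some $j$. For a covariate string $z$ of length $l$, define
$$Q(z)=\mathbb E\big[F_l\big((\gamma'^T\tilde z_t+\epsilon_t)_t\big)-F_l\big((\gamma^T\tilde z_t+\epsilon_t)_t\big)\big].$$
By Lemma A.2(ii), $Q$ is additive under concatenation, up to an error of at most $\nu=C_1\sup|\tilde z|\,|\Delta|$ per cut. By Lemma A.2(i), $Q\ge c_0c_1K|\Delta|$ on any cell whose covariates all lie in $A_j$.

Generate the cells of a block independently as follows. With probability $y$ a cell is conditioned to lie in $A_j$, and otherwise it has its ordinary law. Let $\phi(y)$ be the resulting mean of $Q$ on the block. Then
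$$\phi(0)=\mu_0(\gamma')-\mu_0(\gamma),\qquad\phi(s)=\mu_j(\gamma')-\mu_j(\gamma).$$

Let $\bar Q$ be the mean of $Q$ on one ordinary cell. The derivative $\phi'(y)$ is the sum over cells of the mean effect of switching that cell from ordinary to conditioned. Cutting on both sides of the cell shows that each effect is at least $c_0c_1K|\Delta|-\bar Q-4\nu$. Cutting between all cells shows that $(L/K)\bar Q\le\phi(0)+(L/K)\nu$. Therefore
$$\phi'(y)\ge\frac LK(c_0c_1K|\Delta|-5\nu)-\phi(0)\ge\tfrac12c_0c_1L|\Delta|-\phi(0).$$
Integrating gives $\phi(s)-(1-s)\phi(0)\ge c_0c_1sL|\Delta|/2$, which implies (B.3).

**Step 3: conclusion.** On the event in (B.2), $\max_j|\mu_j(\hat\gamma)-\mu_j(\gamma)|\le2C_\varepsilon$. Part (a) follows from (B.3) and (B.1).

For (c), take $C'=2C_\varepsilon$. If $\beta=0$, then $V$ and $F$ are independent, so all $\mu_j(\gamma)$ coincide and (B.2) controls the level. For general $\gamma$, monotonicity and continuity give a point $\gamma^\circ=(\beta_0^\circ,0)$ with $|\beta_0^\circ-\beta_0|\le|\beta|\sup|z|$ and $\mu_0(\gamma^\circ)=\mu_0(\gamma)$. Applying (B.3) to this pair yields
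$$\max_j|\mu_j(\gamma)-\mu_0(\gamma)|\ge c|\beta|/r_{n,N}.$$
This exceeds $4C_\varepsilon$ when $|\beta|\ge Cr_{n,N}$, and (B.2) then gives the power. ∎

### B.2. Proof of Theorem 3.1(b)

We describe reporting rules by positive *targets* $Y_{it}^*$. The report is $\lceil Y_{it}^*\rceil$ if $e^{-2\delta}I_{it}\le Y_{it}^*\le I_{it}$, and is $I_{it}$ otherwise. Every such rule satisfies (2.3) with $\rho_i=e^{-\delta}$.

For $\gamma,\gamma'\in\Gamma$, write $w^0_{it}=\gamma^T\tilde Z_{it}+\epsilon_{it}$ and $w^1_{it}=\gamma'^T\tilde Z_{it}+\epsilon_{it}$.

**Lemma B.1.** *Let $a_{it}$ be a function of the covariates and of $\epsilon_{i1},\dots,\epsilon_{i,t-1}$. Put*
$$D_{it}=F_t(w^1_i+a_i)-F_t(w^0_i),\qquad\Xi=\mathbb P\big(\max_{i,t}|D_{it}|>\delta/2\big)+\mathbb E\sum_{i,t}a_{it}^2.$$
*There are laws in $\mathcal P(\gamma)$ and $\mathcal P(\gamma')$ whose observed data are within $2\zeta+C\Xi^{1/4}$ in total variation.*

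*Proof.* We may assume that $\Xi$ is small. Under $\gamma$, use the targets $e^{-\delta}I_{i0}\exp F_t(w_i^1+a_i)$. Under $\gamma'$, use $e^{-\delta}I_{i0}\exp F_t(w_i^1)$. All reports are the rounded targets, except with probabilities at most $\zeta+\Xi$ and $\zeta$ respectively. The two arrays of targets are the same function of $(\mathbf Z,\epsilon+a)$ and of $(\mathbf Z,\epsilon)$. It remains to compare these two laws, which we do by a standard Hellinger argument.

Order the pairs $(i,t)$ lexicographically. Set $a$ to zero from the first index at which its running sum of squares would exceed $\Xi^{1/2}$. By Markov's inequality, this changes $a$ with probability at most $\Xi^{1/2}$.

Now condition on the covariates. The map $\epsilon\mapsto x=\epsilon+a$ is triangular, so each $a_{it}$ is a function of the earlier coordinates of $x$. Extend this function by zero to histories that cannot occur. The Hellinger affinity of the two laws is
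$$\mathbb E\prod_{i,t}\{f(x_{it}-a_{it})/f(x_{it})\}^{1/2},$$
where the $x_{it}$ are i.i.d. with density $f$.

Since $\int\{\sqrt{f(x-a)}-\sqrt{f(x)}\}^2dx\le\mathcal Ja^2/4$, each factor has conditional mean at least $1-\mathcal Ja_{it}^2/8$. The product of the factors, divided by the product of their conditional means, has expectation one. The latter product is always at least $1-\mathcal J\Xi^{1/2}/8$, and hence so is the affinity. The total variation distance is therefore at most $\mathcal J^{1/2}\Xi^{1/4}/2$. ∎

We now construct an adjustment $a$ that makes $\Xi$ small, using the same rule in each county. Fix an interior point $\gamma$ of $\Gamma$, and put $h=cr_{n,N}$ with $c$ small. Let $\mathcal F_t$ be generated by the county's covariates and errors up to day $t$.

**Step 1: matching average growth.** Obtain $\gamma'$ by adding $h$ to the first coordinate of $\beta$ and changing the intercept. Put
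$$e(t)=\mathbb E[F_t(w^1)-F_t(w^0)].$$
By monotonicity and continuity, an intercept change of size at most $h\sup|z|$ makes $e(N)=0$. For small $c$, the point $\gamma'$ lies in $\Gamma$.

Lemma A.2(ii) gives $|e(s+t)-e(s)-e(t)|\le Ch$. By Fekete's lemma, there is a number $\bar e$ with $|e(t)-t\bar e|\le Ch$ for all $t$. Taking $t=N$ shows that $|\bar e|\le Ch/N$. Thus $e(t)=O(h)$ for all $t\le N$.

**Step 2: a martingale approximation.** For any predictable sequence with $|a_t|\le h$, define
$$U_t=\frac4\delta\,\mathbb E\big[F_N(w_1^1+a_1,\dots,w_t^1+a_t,w_{t+1}^1,\dots,w_N^1)-F_N(w^0)\,\big|\,\mathcal F_t\big].$$
Then $U_0=0$. Lemma A.2(ii), with a cut at $t$, gives $\delta U_t/4=D_t+e(N-t)+O(h)$. With a cut at $t-1$ it gives $D_t-D_{t-1}=O(h)$. So there is $C_2\ge1$, independent of the choice of $a$, such that $\chi=C_2h$ satisfies
$$|U_t-4D_t/\delta|\le\chi,\qquad|U_t-U_{t-1}|\le\chi.\tag{B.4}$$
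Moreover, Lemma A.2(i) gives
$$\mathbb E(U_t-U_{t-1}\mid\mathcal F_{t-1})=b_ta_t\quad\text{with }b_t\ge4c_1/\delta.\tag{B.5}$$

**Step 3: keeping $U_t$ in $(-1,1)$.** We use a drift that grows near the boundary, as in the Markovian pursuit of Lifshits and Setterqvist (2015). Let $A=\max(2,25\delta/c_1)$, and take $c$ so small that $AC_2\chi\le1/4$. Put $y_t=1-|U_t|$ and
$$T_0=\inf\{t:y_t<1/2\},\qquad T_1=\inf\{t:y_t\le AC_2\chi\}.$$
Define recursively
$$a_t=-\frac{A\chi^2\operatorname{sign}(U_{t-1})}{y_{t-1}}\quad\text{if }t\le T_1\text{ and }y_{t-1}<1/2,$$
and $a_t=0$ otherwise. Then $|a_t|\le\chi/C_2=h$, as required.

Let $\Psi(u)=(1-u)^{-2}+(1+u)^{-2}$. For $t\le T_1$ and $y=y_{t-1}$, we have $y>2\chi$. Hence $\Psi''\le192y^{-4}$ between $U_{t-1}$ and $U_t$. If $y<1/2$, then also $\operatorname{sign}(U_{t-1})\Psi'(U_{t-1})\ge y^{-3}$. Taylor's theorem, (B.4) and (B.5) give
$$\begin{aligned}\mathbb E\{\Psi(U_t)-\Psi(U_{t-1})\mid\mathcal F_{t-1}\}&\le(96-100\cdot\mathbf 1\{y<1/2\})\chi^2y^{-4}\\&\le1536\chi^2-a_t^2/(A\chi)^2.\end{aligned}$$

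On $\{T_0\le N\}$ we have $|U_{T_0}|\le5/8$, so $\Psi(U_{T_0})\le9$ and $T_1>T_0$. On $\{T_1\le N\}$ we have $\Psi(U_{T_1})\ge(AC_2\chi)^{-2}$. Summing the drift inequality over $T_0<t\le T_1\wedge N$ therefore gives
$$\mathbb P(T_1\le N)+\mathbb E\sum_ta_t^2\le Ch^2(1+Nh^2)\,\mathbb P(T_0\le N).$$
When $T_1>N$, (B.4) gives $|D_t|\le\delta/2$ throughout. Summing over counties, we obtain
$$\Xi\le Cnh^2(1+Nh^2)\,\mathbb P(T_0\le N).$$

**Step 4: the three regimes.**

- If $n\le N$, then $nh^2\le c^2$ and $nNh^4=c^4$.
- If $N<n\le Ne^{N-1}$, then $Nh^2=c^2/k$ and $nh^2\le c^2e^k$. Up to $T_0$ the process $U$ is a martingale. For small $c$, Azuma's inequality gives $\mathbb P(T_0\le N)\le2\exp\{-1/(8N\chi^2)\}\le2e^{-k}$.
- If $n>Ne^{N-1}$, then $N\chi=C_2c\le1/2$ for small $c$, so $T_0>N$.

In every case $\Xi\le Cc^2$. For small $c$, Lemma B.1 gives two data laws within $2\zeta+2\varepsilon$ in total variation whose slopes are $h$ apart. Under one of them, any estimator errs by at least $h/2$ with probability at least $1/2-\varepsilon-\zeta$. ∎

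### B.3. Proof of Theorem 3.2

Let $M_\gamma(z)=\mathbb E_\gamma\{F_N(w_i)\mid Z_i=z\}$. Define $\hat\gamma$ as a minimizer over $\Gamma$ of
$$\max_{1\le j\le p+1}\Big|\operatorname*{average}_{i:\,Z_i\in A_j}\{\log(Y_{iN}/Y_{i0})-M_\gamma(Z_i)\}\Big|.$$
For large $n$, each average contains at least $cn$ counties with probability at least $1-\varepsilon/2$. Also $\operatorname{Var}\{F_N(w_i)\mid Z_i\}\le CN$ by bounded differences. So the criterion at the true parameter is at most $C(1+\sqrt{N/n})$ with probability at least $1-\varepsilon-\zeta$.

By (2.4) and Lemma A.2(i), changing the parameter by $\Delta$ changes one of the averages by at least $c_0c_1N|\Delta|$. This proves the upper bound.

For the lower bound, add $h$ to the first coordinate of $\beta$ and apply Lemma B.1. If $h=c/N$, take $a=0$. Then $|D_{it}|\le CNh\le\delta/2$, so $\Xi=0$. If $h=c/\sqrt{nN}$, take $a=w^0-w^1$, which depends only on the covariates. Then $D=0$ and $\Xi\le Cc^2$. The conclusion follows as in Section B.2. ∎

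## C. Proof of the theorem in Section 3.2

For a Wiener process $W$, let $I_W(T,r)^2$ be the least energy $\int_0^T(\varphi')^2$ among absolutely continuous $\varphi$ with $\varphi(0)=0$ and $\sup_{[0,T]}|\varphi-W|\le r$. Lifshits and Setterqvist (2015, Theorem 1.1 and Section 2.2) proved that $I_W(T,r)\in L^2$ and that
$$rT^{-1/2}I_W(T,r)\to\mathcal C\quad\text{in }L^2\text{ as }r/\sqrt T\to0.\tag{C.1}$$
Lifshits and Podchishchailov (2024) showed that $\mathcal C^2=\pi^2/24$.

Let $\mathcal E^0(d)$ be the minimum in (2.5) under the additional constraints $b_0=\mathbb EZ$ and $v_{i0}=0$.

**Lemma C.1.** *If $n=o(N)$ and $d\asymp(nN)^{1/4}$, then both $\mathcal E(d)$ and $\mathcal E^0(d)$ equal*
$$(1+o_P(1))\,\frac{\pi^2\tau^4nN}{24d^2}.$$

*Proof.* Let $S_i$ linearly interpolate the partial sums of $(Z_{it}-\mathbb EZ)/\tau$, and substitute $\varphi=S_i-v_i/\tau$. County $i$ contributes to $\mathcal E^0(d)$ exactly $\tau^2$ times the least energy of a path that starts at zero and stays within $d/\tau$ of $S_i$. The discrete and continuous problems agree because linear interpolation preserves the constraint and cannot increase energy.

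The theorem of Komlós, Major and Tusnády (1976) couples each $S_i$ with a Wiener process $W_i$ so that, over integer $t$,
$$\mathbb P\big(\max_{t\le N}|S_i(t)-W_i(t)|>C\log N+x\big)\le Ce^{-cx}.$$
Since $n\le N$, the uniform distance between $S_i$ and $W_i$ on $[0,N]$ is $O(\log N)=o(d)$ in all counties, with probability tending to one. The energies are thus sandwiched between Brownian energies with radii $(1\pm o(1))d/\tau$. We have $d^2/N\to0$. So (C.1) gives $L^1$ convergence of the normalized Brownian energies, and hence of their average over counties. This proves the claim for $\mathcal E^0$.

Freeing the starting point does not change the limit. Let $\varphi$ be any path within $r$ of $W$, and let $\varphi_0$ attain $I_W(r^2,r)$. On $[0,r^2]$, replace $\varphi(t)$ by $(t/r^2)\varphi(t)+(1-t/r^2)\varphi_0(t)$. The new path starts at zero and stays in the tube. The square root of its energy has increased by at most $I_W(r^2,r)+2$. By scaling, this variable is bounded in $L^2$, so it is negligible compared with $\sqrt N/r$.

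Finally, for any feasible $v$, freeing $b_0$ lowers the objective by
$$\frac1{nN}\Big\{\sum_{i,t}(Z_{it}-\mathbb EZ-\nabla v_{it})\Big\}^2\le O_P(1)+\frac{8nd^2}N=o_P(nN/d^2),$$
uniformly in $v$. ∎

**Proof of Theorem 3.3.** Put $\vartheta=\pi\tau^2\lambda^2/(4\sqrt6\,\delta\sigma)$ and $d=2\delta/h$. Lemma C.1 gives $h\|g\|/\sigma\to\vartheta$ in probability.

*Attainment.* The optimality conditions in (2.5) say that $g$ sums to zero and that the minimizing $v$ maximizes $\langle g,\nabla v\rangle$ over $\|v\|_\infty\le d$. Hence
$$h\langle g,\mathbf Z\rangle=h\|g\|^2+2\mathcal B.$$
If $g'$ is the minimizing residual at radius $d/2$, then $\langle g,g'\rangle\ge\langle g,\mathbf Z\rangle-\mathcal B/h\ge\mathcal B/h$. It follows that $\mathcal B/\|g\|\le h\,\mathcal E(d/2)^{1/2}=O_P(1)$.

Choose $\kappa\to0$ so slowly that $\mathcal G(\kappa)$ has probability tending to one, uniformly over $\Gamma$. On this event,
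$$\nabla\log Y=\beta_0+\beta\mathbf Z+\epsilon+\nabla u\quad\text{with }\|u\|_\infty\le\delta+\kappa.$$
The left side of (2.6) therefore differs from $(\beta-\beta_*)\langle g,\mathbf Z\rangle+\langle g,\epsilon\rangle$ by at most $(1+\kappa/\delta)\mathcal B=\mathcal B+o_P(\|g\|)$.

Under the null it is at most $\mathcal B+\langle g,\epsilon\rangle+o_P(\|g\|)$. Under the alternative it is at least $\mathcal B+h\|g\|^2+\langle g,\epsilon\rangle-o_P(\|g\|)$. Given the covariates, $\langle g,\epsilon\rangle/(\sigma\|g\|)$ is standard normal. So the test has asymptotic level at most $\alpha$ and asymptotic power at least $\Phi(\vartheta-z_{1-\alpha})$, uniformly over parameters and reporting rules.

*Optimality.* Fix $\kappa\in(0,\delta)$, and let $v$ attain $\mathcal E^0(d')$ for $d'=2(\delta-\kappa)/h$. Under $(\beta_0,\beta_*)$, use the targets $m_{it}\exp(-\delta+hv_{it}/2)$. Under $(\beta_0-h\mathbb EZ,\beta_*+h)$, use the targets $m_{it}\exp(-\delta-hv_{it}/2)$. On $\mathcal G(\kappa)$, the reports are the rounded targets in both cases.

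The two arrays of log targets have the same initial values. Given the covariates, their increments are independent normal variables with variance $\sigma^2$, and their mean arrays differ by $h(\mathbf Z-\mathbb EZ-\nabla v)$. The standardized length of this difference is $h\,\mathcal E^0(d')^{1/2}/\sigma$, which tends in probability to $\vartheta'=\vartheta\delta/(\delta-\kappa)$.

The log likelihood ratio based on the covariates and targets is therefore asymptotically $\mathcal N(\mp\vartheta'^2/2,\vartheta'^2)$ under the two laws. By the Neyman–Pearson lemma, no test of asymptotic level $\alpha$ has asymptotic power above $\Phi(\vartheta'-z_{1-\alpha})$. Letting $\kappa\to0$ completes the proof. ∎
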